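# CONVERGENCE AND EXPONENTIAL DIVERGENCE OF THE ITERATES OF ORTHOMIN(k) METHODS FOR WEIGHTED LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Oyanagi (1990) characterized the mapping matrices $B$ for which the residuals of Orthomin($k$) converge in a weighted least squares problem. We ask whether the iterates converge too. Under their conditions, they do if and only if $B$ annihilates the optimal residual or the method terminates. For every $k\ge1$ we construct rank-deficient inconsistent problems, with special right-hand sides, whose iterates diverge exponentially while the residuals converge geometrically. In terms of a condition number $\kappa$ of $AB$, the worst growth factor per step has exact order $\kappa^{1/4}$ for $k=1$. For fixed $k\ge2$ its order lies between $\kappa^{1/(2k+2)}$ and $\kappa^{1/2}$. The same examples show that, in the usual implementation, one suitably chosen rounding error can drive the true residual to infinity, even for a nonsingular system with positive definite symmetric part.

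*Key words and phrases:* Orthomin method, weighted least squares, mapping matrix, singular system, attainable accuracy.

## 1. Introduction

Consider the problem

$$\min_{x\in\mathbb R^n}\|b-Ax\|_W, \tag{1.1}$$

where $A$ is a real $m\times n$ matrix of any rank and $W$ is symmetric positive definite. Inner products and norms in $\mathbb R^m$ are always those of $(u,v)=u^TWv$. Let $P$ be the orthogonal projector onto the range $V$ of $A$, and put $\bar r=(I-P)b$. The solutions of (1.1) are the vectors whose residual is $\bar r$.

Zhang and Oyanagi (1990) combined the Orthomin($k$) method of Vinsome (1976) with an $n\times m$ mapping matrix $B$. Their algorithm CR-WLS($k$) starts from $r_0=b-Ax_0$ and performs, for $i=0,1,\dots$,

$$
\begin{aligned}
&\beta_{ij}=-(ABr_i,q_j)/(q_j,q_j),\\
&p_i=Br_i+\sum_j\beta_{ij}p_j,\qquad q_i=ABr_i+\sum_j\beta_{ij}q_j,\\
&\alpha_i=(r_i,q_i)/(q_i,q_i),\qquad x_{i+1}=x_i+\alpha_ip_i,\qquad r_{i+1}=r_i-\alpha_iq_i .
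\end{aligned}\tag{1.2}
$$

Here $j$ runs over $\max(0,i-k)\le j<i$, and $q_i=Ap_i$. If $r_i=\bar r$, we say that the method *terminates*, and we keep the iterate constant from then on.

Let $K:V\to V$ be the restriction of $AB$, with symmetric part $M$ and skew-symmetric part $R$.

**THEOREM 1.1** (Zhang and Oyanagi (1990)). *The residuals of* (1.2) *converge to $\bar r$ without breakdown for every $b$ and $x_0$ if and only if*

(a) $AB(I-P)=0$, *and*

(b) *$M$ is positive or negative definite.*

Changing the sign of $B$ does not change the iterates. We therefore take $M$ positive definite and write $\kappa(K)=\|K\|/\lambda_{\min}(M)$.

Conditions (a) and (b) involve $B$ only through $AB$, whereas the iterates are built from $B$ itself. It is thus natural to ask whether the iterates converge, and how fast they can grow if they do not. The answer depends on the scalar recurrence with coefficients $\beta_{ij}$. This recurrence also carries rounding errors from one direction $p_i$ to the next, so the question matters for nonsingular systems as well.

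Convergence conditions for square singular systems were given by Zhang *et al.* (2000), Hayami (2001), and Hayami and Sugihara (2011). The last two papers split the iteration into range and null space components, as we do in Lemma 2.2. Liu *et al.* (2025) identify and remove the null space component of the final MINRES iterate. Range conditions on $B$ for GMRES appear in Hayami *et al.* (2010).

The amplification of local errors by short recurrences was analyzed by Gutknecht and Strakoš (2000). Jiránek *et al.* (2008) explained why the untruncated method GCR is accurate when its residual norms decrease steadily. Closest to our stability question, Tang *et al.* (2024) derived the error recurrence for a related truncated scheme and proposed restarting when a bound for it becomes large. They point especially to problems that are neither linear nor positive definite. We know of no earlier proof that the recurrence of Orthomin($k$) can grow exponentially under (a) and (b), and of no determination of its worst rate.

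Put $y_i=r_i-\bar r\in V$. Under (a) we have $ABr_i=Ky_i$, so the $y_i$ are the residuals of ordinary Orthomin($k$) for $K$. The following relations of Eisenstat *et al.* (1983) follow from (1.2) by induction.

**THEOREM 1.2.** *Assume* (a) *and* (b). *As long as $y_i\ne0$,*

$$(q_i,q_j)=0\quad(i-k\le j<i),\qquad (y_{i+1},q_j)=0\quad(i-k\le j\le i), \tag{1.3a}$$

$$(y_i,q_i)=(y_i,Ky_i)>0,\qquad (y_{i+1},Ky_i)=0. \tag{1.3b}$$

Section 2 characterizes convergence of the iterates (Theorem 2.2). Section 3 bounds their worst rate of divergence from both sides (Theorem 3.1). Section 4 treats the choice of $B$ and rounding errors (Theorem 4.1), and Section 5 lists what remains open.

## 2. A necessary and sufficient condition for convergence of the iterates

Assume (a) and (b), and let $\kappa\ge\kappa(K)$. Scaling $B$ does not change the iterates, so in this section and in Lemma 3.1 we take $\|K\|=1$. Before termination, define

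$$v_i=\frac{y_i}{\|y_i\|},\quad h_i=(v_i,Kv_i),\quad N_i=\frac{\|q_i\|}{\|y_i\|},\quad \sigma_i=\frac{\|\alpha_iq_i\|}{\|y_i\|},\quad \rho_i=\frac{\|y_{i+1}\|}{\|y_i\|}.$$

**LEMMA 2.1.** *We have $\kappa^{-1}\le h_i\le N_i\le1$, $\ \sigma_i=h_i/N_i$, and*

$$\rho_i^2=1-\sigma_i^2\le1-\kappa^{-2},\qquad \kappa^{-1}\le\alpha_i\le\kappa,\qquad|\beta_{ij}|\le\kappa .$$

PROOF. The vector $q_i$ is an orthogonal projection of $Ky_i$, so $N_i\le1$. By (1.3b) and the Cauchy–Schwarz inequality, $h_i\le N_i$. Also by (1.3b), $\alpha_i=h_i/N_i^2$, which gives the assertions on $\alpha_i$ and $\sigma_i$. The identity for $\rho_i$ follows from $y_{i+1}\perp q_i$. Finally, $|\beta_{ij}|\le\|y_i\|/\|q_j\|\le1/N_j$. □

**LEMMA 2.2.** *Define*

$$\pi_i=1+\sum_j\beta_{ij}\pi_j,\qquad \tau_i=\sum_{j<i}\alpha_j\pi_j. \tag{2.1}$$

*Then*

$$x_i=x_0+BK^{-1}(y_0-y_i)+\tau_iB\bar r. \tag{2.2}$$

PROOF. Since $Br_i=BK^{-1}(Ky_i)+B\bar r$, induction gives $p_i=BK^{-1}q_i+\pi_iB\bar r$. Multiply by $\alpha_i$ and sum. □

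The first two terms on the right of (2.2) converge. By (a), $B\bar r$ lies in the null space of $A$. The last term can therefore be nonzero only for an inconsistent problem with $\operatorname{rank}A<n$.

**THEOREM 2.1.** *Assume* (a) *and* (b). *For given $b$ and $x_0$, the iterates converge if and only if $B\bar r=0$ or the method terminates.*

PROOF. Sufficiency follows from (2.2). Suppose that the method does not terminate. By (2.1) and Lemma 2.1,

$$1\le(1+k\kappa)\max_{i-k\le j\le i}|\pi_j|\qquad(i\ge k).$$

Hence among any $k+1$ consecutive increments of $\tau_i$, one has modulus at least $1/(\kappa+k\kappa^2)$. So $\tau_i$ does not converge, and if $B\bar r\neq0$, neither does $x_i$. □

**THEOREM 2.2.** *The iterates of* CR-WLS($k$) *converge to a solution of* (1.1), *without breakdown, for every $b$ and $x_0$ if and only if* (a) *and* (b) *hold together with at least one of*

(c) $B(I-P)=0$,

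(d) *the method terminates for every $b$ and $x_0$.*

*If* (a) *and* (b) *hold while* (c) *and* (d) *both fail, then for every $x_0$ the iterates fail to converge for almost every $b$.*

PROOF. In view of Theorems 1.1 and 2.1, it suffices to prove the last assertion. Termination depends only on $y_0=Pb-Ax_0$. Since (d) fails, there is $y^*\in V$ from which the method does not terminate.

Each $\|y_i\|^2$ and $\|q_i\|^2$ is a rational function of $y_0$ that is defined and nonzero at $y^*$. Thus the method can terminate only on a countable union of proper algebraic subsets of $V$. The corresponding vectors $b$ form a null set. Since (c) fails, so do those with $B\bar r=0$. Theorem 2.1 applies to every other $b$. □

## 3. The rate of divergence

Define the worst growth factor

$$\Gamma_k(\kappa)=\sup\ \limsup_{i\to\infty}\,(1+\|x_i\|)^{1/i}.$$

The supremum is over all $A,W,B$ of any size satisfying (a), (b) and $\kappa(K)\le\kappa$, and over all $b$ and $x_0$. We first give upper bounds, then three lemmas that lead to two examples.

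For fixed $l$, let $\theta_i=\theta_i^{(l)}$ be defined by

$$\theta_i=0\quad(i<l),\qquad\theta_l=1,\qquad\theta_i=\sum_j\beta_{ij}\theta_j\quad(i>l).$$

Then $\pi_i=\sum_{l\le i}\theta^{(l)}_i$.

**LEMMA 3.1.** *The bound $|\theta_i|\le2\kappa\,\gamma^{\,i-l}$ holds for every $k$ with $\gamma=\kappa/2$ and with $\gamma=5\kappa^{1/2}$. For $k=1$ it also holds with $\gamma=3\kappa^{1/4}$.*

PROOF. Put $u_j=q_j/\|q_j\|$, $c_{ij}=(Kv_i,u_j)$ and $w_i=\theta_i/\|q_i\|$. For $i>l$, the recurrence and (1.3a) give

$$N_iw_i=-\sum_jc_{ij}w_j,\qquad N_i^2+\sum_jc_{ij}^2=\|Kv_i\|^2\le1. \tag{3.1}$$

Let $S_i^2=\sum_{j\le i}w_j^2$. By the Cauchy–Schwarz inequality, $S_i\le S_{i-1}/N_i\le\kappa\sigma_iS_{i-1}$. Since $\rho_i\sigma_i\le1/2$,

$$\|y_{i+1}\|S_i\le(\kappa/2)\|y_i\|S_{i-1}.$$

Moreover $|\theta_i|\le\|y_i\|S_{i-1}$ for $i>l$, and $\|y_{l+1}\|S_l\le\kappa$. This proves the first bound.

Next put $\hat w_i=w_i/\sigma_i$. Then

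$$\theta_i=h_i\|y_i\|\hat w_i,\qquad h_i\hat w_i=-\sum_jc_{ij}\sigma_j\hat w_j\quad(i>l).$$

We have $\sigma_{i-1}u_{i-1}=v_{i-1}-\rho_{i-1}v_i$. By (1.3b), $(Kv_i,v_{i-1})=2(Mv_i,v_{i-1})$, which has modulus at most $2(h_ih_{i-1})^{1/2}$. Therefore

$$|c_{i,i-1}\sigma_{i-1}|/h_i\le1+2(h_{i-1}/h_i)^{1/2}\le3\kappa^{1/2}. \tag{3.2}$$

With $\hat S_i^2=\sum_{j\le i}\hat w_j^2$, it follows that

$$\hat S_i\le\hat S_{i-1}+|\hat w_i|\le4\kappa^{1/2}\hat S_{i-1}+\kappa\hat S_{i-2}.$$

Induction gives $\hat S_i\le(5\kappa^{1/2})^{i-l}|\hat w_l|$, and hence the second bound.

For $k=1$ only the term $j=i-1$ occurs. Since $\kappa^{-1}\le h_{i-1}/h_i\le\kappa$, the middle expression in (3.2) is at most $3\kappa^{1/4}(h_{i-1}/h_i)^{1/4}$. The ratios telescope, which proves the third bound. □

We turn to the construction. Let $k\ge1$, and regard $\mathbb C\times\mathbb R\times\mathbb C^k$ as a real Euclidean space of dimension $2k+3$, with elements $y=(a,e,z^1,\dots,z^k)$. We call $(a,e),z^1,\dots,z^k$ its $k+1$ *blocks*. The imaginary unit is written $\mathrm i$. For $0<\delta\le1/4$, $0<\nu\le1/\delta$ and small $\eta>0$, put

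$$\varepsilon=\eta\nu,\quad d=\eta\nu^2,\quad\mu=1-d-\mathrm i\varepsilon,\quad\xi=\delta\sqrt d,\quad\Lambda=k/\delta^2,$$

and define

$$Ky=(a-\mu z^k,\ e,\ z^k-a-\xi e,\ 0,\dots,0)+\Lambda Ly. \tag{3.3}$$

Here $L$ is the symmetric operator with $(y,Ly)=\sum_{l=2}^k|z^l-z^{l-1}|^2$. For $k=1$ it vanishes.

The method will update one block at each step. This is the pattern known for conjugate gradients with Property A (Reid (1972)). Block-cyclic matrices are also used by Colbrook *et al.* (2026) to construct examples for restarted methods.

**LEMMA 3.2.** *If $\eta$ is sufficiently small, depending only on $\delta$, then $M$ is positive definite, and*

$$\kappa(K)\le C(k,\delta)/d,\qquad\|M^{-1/2}RM^{-1/2}\|\le4(3\delta+1/\nu).$$

PROOF. We may assume $d\le1$. Write $\hat a=a-z^1$ and $\hat z=z^1-z^k$, and introduce the Euclidean norm

$$\|y\|_*^2=|\hat a|^2+e^2+d|z^1|^2+\Lambda(y,Ly).$$

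Then $|\hat z|\le\delta\|y\|_*$ and $|z^1|\le d^{-1/2}\|y\|_*$. Let a subscript $\circ$ mark a second vector. Expanding (3.3) gives

$$(y_\circ,Ky)=(y_\circ,y)_*+\operatorname{Re}\big(\mathrm i\varepsilon\,\overline{z^1_\circ}\,z^1\big)+E,$$

where

$$E=\operatorname{Re}\big(\overline{\hat a_\circ}\,\hat z\big)-\xi e\operatorname{Re}z^1_\circ+\operatorname{Re}\Big[(d+\mathrm i\varepsilon)\big(\overline{\hat a_\circ}\,z^1-\overline{\hat a_\circ}\,\hat z-\overline{z^1_\circ}\,\hat z\big)\Big].$$

Take $\|y\|_*=\|y_\circ\|_*=1$. Since $|d+\mathrm i\varepsilon|^2=d\eta(1+\nu^2)$, for small $\eta$ we have

$$|E|\le2\delta+2\sqrt{\eta(1+\delta^{-2})}\le3\delta .$$

The term containing $\mathrm i\varepsilon\,\overline{z^1_\circ}z^1$ is skew-symmetric and has modulus at most $\varepsilon/d=1/\nu$. Thus $(y,My)\ge\|y\|_*^2/4$ for all $y$, and the bound on $R$ follows. Finally, $\|y\|^2\le4(k+2)\|y\|_*^2/d$, and $\|K\|$ is bounded in terms of $k$ and $\delta$. □

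Now consider a recursion in $\mathbb C\times\mathbb R\times\mathbb C$. Write $\tilde a_j=a_j+\xi e_j$ and $f_j=(a_j-\mu z_j,\,e_j)$. Start with $z_0=\tilde a_0=1$, leaving $e_0$ free, and set

$$(a_{j+1},e_{j+1})=(\mu z_j,0)+g_jf_j,\qquad z_{j+1}=z_j-\Omega_j(z_j-\tilde a_{j+1}). \tag{3.4}$$

The real numbers $g_j$ and $\Omega_j$ are determined by

$$(a_{j+1},e_{j+1})\perp f_j,\qquad z_{j+1}\perp z_j-\tilde a_{j+1}.$$

Put $\omega_j=1-g_j$. We call the recursion *regular* if $f_j$, $z_j-\tilde a_{j+1}$, $\omega_j$, $\Omega_j$ and $z_j$ are nonzero for all $j$. The steps $i$ with $(k+1)j\le i<(k+1)(j+1)$ form *round $j$*.

**LEMMA 3.3.** *Suppose that* (3.4) *is regular. Starting from $y_0=(a_0,e_0,1,\dots,1)$, round $j$ of Orthomin($k$) for* (3.3) *first replaces $(a_j,e_j)$ by $(a_{j+1},e_{j+1})$. It then replaces $z_j$ by $z_{j+1}$ in the blocks $z^1,\dots,z^k$, one at a time. The numbers $F_j=\pi_{(k+1)j}$ and $H_j=\pi_{(k+1)j+1}$ satisfy*

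$$F_0=1,\qquad H_j=1-g_jF_j,\qquad F_{j+1}=1+(\Omega_j-1)H_j. \tag{3.5}$$

*The increments of $\tau_i$ in round $j$ are $\omega_jF_j$, followed by $k$ copies of $\Omega_jH_j$.*

PROOF. Let $\mathbf f_j$ have $f_j$ in the first block, and let $\mathbf z_{j,l}$ have $z_j-\tilde a_{j+1}$ in block $z^l$, all other entries being zero. For the asserted residuals, (3.3) and (3.4) give

$$
\begin{aligned}
Ky_{(k+1)j}&=\mathbf f_j+(1-\Omega_{j-1})\mathbf z_{j-1,1},\\
Ky_{(k+1)j+1}&=\mathbf z_{j,1}+g_j\mathbf f_j,\\
Ky_{(k+1)j+l}&=\Lambda\Omega_j\mathbf z_{j,l}+g_j\mathbf f_j+\mathbf z_{j,1}-\Lambda\Omega_j\mathbf z_{j,l-1}\qquad(2\le l\le k).
\end{aligned}\tag{3.6}
$$

For $j=0$ the last term of the first line is absent, because $z_0=\tilde a_0$.

We argue by induction on the step. In each line, the terms after the first are multiples of directions from the preceding $k$ steps. The first term lies in a block which none of those steps has changed. Hence the first term is $q_i$. The orthogonality conditions for (3.4) show that $\alpha_i$ is $\omega_j$, $\Omega_j$ or $1/\Lambda$, respectively, and that the next residual is as asserted.

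Comparison of (1.2) with (2.1) shows that the equations for $\pi_i$ arise from (3.6) when $Ky_i$ is replaced by $1$ and each direction $q$ by its $\pi$. The first two lines give (3.5). The third gives

$$1=\pi_i+g_jF_j+H_j-\Lambda\alpha_{i-1}\pi_{i-1}.$$

Since $g_jF_j+H_j=1$ and $\alpha_i=1/\Lambda$, this says that $\alpha_i\pi_i=\alpha_{i-1}\pi_{i-1}$. □

When $e=0$, the recursion (3.4) merely rotates and shrinks the pair $(a,z)$. For some ratios $a/z$ this motion amplifies $H_j$, but those ratios differ from the starting ratio $1$. The coordinate $e$ serves to move the ratio during the first two rounds, after which it dies out.

**LEMMA 3.4.** *Fix $\delta$ and $T>0$, and put*

$$G=\frac{1+T/\nu}{1+T^2}.$$

*For all sufficiently small $\eta$ and all $0<\nu\le1/\delta$, there is $e_0$ such that* (3.4) *is regular, $e_j/z_j$ is bounded, and $|z_0/z_1|^2=1+\nu^2$. Moreover, for $j\ge1$,*

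$$g_{j+1}<0,\quad\Omega_j>1,\quad-g_{j+1}(\Omega_j-1)=G\,(1+O(\eta)),\quad|z_j/z_{j+1}|^2=1+T^2+O(\eta), \tag{3.7}$$

*and*

$$H_2=1-\frac{(\nu+T)(1-\nu T)}{T(1+T^2)(1+\nu^2)}+O(\eta). \tag{3.8}$$

*The threshold for $\eta$ and the $O$-constants depend only on $\delta$ and $T$.*

PROOF. We always have $z_j\perp z_j-\tilde a_j$. So we can define a real $t_j$ and a complex $\varphi_j=\varphi_j'+\mathrm i\varphi_j''$ by

$$\tilde a_j/z_j=1-\mathrm i(\varepsilon+t_j),\qquad\varphi_j=\xi e_j/(dz_j).$$

Omit the index $j$. Since $(a-\mu z)/z=d(1-\varphi)-\mathrm it$, we obtain

$$
\begin{aligned}
Q&:=\|f\|^2/|z|^2=d^2(1-\varphi')^2+(t+d\varphi'')^2+d|\varphi|^2/\delta^2,\\
g&=-\{d(1-d)(1-\varphi')+\varepsilon(t+d\varphi'')\}/Q .
\end{aligned}\tag{3.9}
$$

From $\tilde a_{j+1}=\mu z+g(\tilde a-\mu z)$ it follows that

$$1-\tilde a_{j+1}/z=d(\omega+\mathrm iY),\qquad Y:=(\varepsilon+gt)/d.$$

Substituting (3.9) gives

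$$QY=-t(1-d)(1-\varphi')+\varepsilon\{d(1-\varphi')^2+\varphi''(t+d\varphi'')+|\varphi|^2/\delta^2\}. \tag{3.10}$$

If $Y\ne0$, the second half of (3.4) yields

$$
\begin{gathered}
\Omega=\frac{\omega}{d(\omega^2+Y^2)},\qquad\frac{z_j}{z_{j+1}}=1+\frac{\mathrm i\omega}Y,\\
t_{j+1}=-\varepsilon-\frac\omega Y+\frac{d(\omega^2+Y^2)}Y,\qquad\varphi_{j+1}=g\varphi\Big(1+\frac{\mathrm i\omega}Y\Big).
\end{gathered}\tag{3.11}
$$

*Round 0.* We have $t_0=-\varepsilon$. Choose $e_0$ so that

$$\varphi_0=\frac{\delta^2}{\delta^2-\psi},\qquad\frac12\le\psi\le\Psi:=2+\frac1{\delta T}.$$

Then $\varphi_0$ ranges over a compact subset of $(-\infty,0)$. Using $\varepsilon^2=\eta d$ in (3.9), we find

$$g_0=\delta^2(\varphi_0-1)/\varphi_0^2+O(\eta)=\psi/\varphi_0+O(\eta)<0.$$

Also $Y_0=\omega_0/\nu$ exactly. Hence $z_0/z_1=1+\mathrm i\nu$, and

$$\Omega_0=\frac1{\eta\omega_0(1+\nu^2)},\qquad t_1=-\nu(\Phi-d),\qquad\varphi_1=(\psi+O(\eta))(1+\mathrm i\nu), \tag{3.12}$$

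where $\Phi=1+\eta g_0(1+\nu^2)=1+O(\eta)$. The error term in $\varphi_1$ is real.

*Round 1.* By (3.9), (3.10) and (3.12),

$$Q_1=\nu^2(1+O(\eta)),\qquad g_1=O(\eta),\qquad\nu Y_1=1-\psi+O(\eta).$$

The continuous function $\psi\mapsto\nu Y_1$ is positive at $\psi=1/2$ and less than $-\nu/T$ at $\psi=\Psi$. We fix $\psi$ so that $Y_1=-1/T$. Then (3.11) gives $t_2=T+O(\eta)$ and $\varphi_2=O(\eta)$.

*Later rounds.* Consider (3.9)–(3.11) on the compact set $|t-T|\le T/2$, $|\varphi|\le1/2$, with $Y$ defined by (3.10). At $d=\varepsilon=0$ we have

$$Q=t^2,\qquad g=0,\qquad Y=-(1-\varphi')/t\ne0.$$

So for small $\eta$, the map $(t_j,\varphi_j)\mapsto t_{j+1}$ has uniformly bounded derivatives on this set. Also $g=O(\eta)$, whence $|\varphi_{j+1}|\le|\varphi_j|/2$.

We claim that $t_{j+1}=t_j$ when $\varphi_j=0$. Normalize $z_j=1$, so that $\operatorname{Re}a_j=1$, and put $\zeta=a_{j+1}/a_j\neq0$. The relation $a_{j+1}\perp a_j-a_{j+1}$ means that $\operatorname{Re}(1/\zeta)=1$. Also $\operatorname{Re}(a_{j+1}/\zeta)=1$. Thus the line through $1$ and $a_{j+1}$ is $\{s:\operatorname{Re}(s/\zeta)=1\}$, and its nearest point to the origin is $\zeta$. Hence $z_{j+1}=\zeta$ and $a_{j+1}/z_{j+1}=a_j$, as claimed.

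Consequently $|t_{j+1}-t_j|\le C|\varphi_j|$. By induction the sequence stays in the compact set, with $t_j=T+O(\eta)$ and $\varphi_j=O(\eta)$ for all $j\ge2$. Therefore, for $j\ge1$,

$$g_{j+1}=-\frac{d+\varepsilon T}{T^2}(1+O(\eta)),\qquad Y_j=-\frac1T+O(\eta),\qquad\Omega_j=\frac{T^2(1+O(\eta))}{d(1+T^2)}.$$

This proves regularity, the boundedness of $e_j/z_j$, and (3.7).

*The value of $H_2$.* By (3.5) and (3.12), $H_0=\omega_0$ and $F_1=\Phi/(\eta(1+\nu^2))$. The definition of $Y$ gives

$$g_1=\frac{dY_1-\varepsilon}{t_1}=\frac{\eta(1+\nu/T)}{\Phi-d}.$$

Hence

$$H_1=1-\frac{1+\nu/T}{1+\nu^2}\cdot\frac{\Phi}{\Phi-d}=-\frac{\nu(1-\nu T)}{T(1+\nu^2)}+O(\eta\nu^2).$$

Finally, (3.5) implies

$$H_{j+1}=1-g_{j+1}-g_{j+1}(\Omega_j-1)H_j. \tag{3.13}$$

Take $j=1$. Since $\nu G=(\nu+T)/(1+T^2)$ is bounded, (3.8) follows. □

Suppose that $H_2>0$ and that $G':=G(1-C\eta)>1$, where $C$ is the constant in (3.7). By (3.13), $H_{j+1}\ge G'H_j$ for $j\ge2$. By Lemma 3.3, all increments of $\tau_i$ from round 3 on are positive. Therefore

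$$\liminf_{i\to\infty}\tau_i^{1/i}\ge(G')^{1/(k+1)}>1. \tag{3.14}$$

*Example 3.1.* Take $\delta=1/4$, $T=1$ and $0<\nu\le1/4$. Then $G=(1+1/\nu)/2$ and $H_2\ge1/2-O(\eta)$. Fix $\eta$ small, independently of $\nu$. We obtain (3.14) with

$$G'>1/(4\nu),\qquad\kappa(K)\le C_k/\nu^2.$$

By (3.7) we may also assume that $|z_{j+1}|\ge|z_j|/2$ for all $j$.

*Example 3.2.* Take any $\delta\le1/4$, with $\nu=1/\delta$ and $T=\delta/2$. Then

$$G=\frac{1+\delta^2/2}{1+\delta^2/4}>1,\qquad H_2=1-\frac{\nu+T}{(1+T^2)(\nu+2T)}+O(\eta).$$

For small $\eta$ we have $H_2>0$ and $G'>1$, so (3.14) holds. By Lemma 3.2, $\|M^{-1/2}RM^{-1/2}\|\le16\delta$.

We can now state the main result.

**THEOREM 3.1.** (i) *Assume* (a) *and* (b). *If $k=0$ or $\kappa(K)<2$, then $\|x_i\|=O(i)$.*

(ii) *For every $k\ge1$ there is $c_k>0$ such that, for all $\kappa\ge1$,*

$$c_1\kappa^{1/4}\le\Gamma_1(\kappa)\le3\kappa^{1/4},\qquad c_k\kappa^{1/(2k+2)}\le\Gamma_k(\kappa)\le5\kappa^{1/2}.$$

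(iii) *Let $k\ge1$ and $\vartheta>0$. Let $A$ and $W$ be arbitrary, subject to $2k+3\le\operatorname{rank}A<\min(m,n)$. Then there are $b$ and a mapping matrix $B$ satisfying* (a), (b) *and $\|M^{-1/2}RM^{-1/2}\|\le\vartheta$ such that, with $x_0=0$,*

$$\liminf_{i\to\infty}\|x_i\|^{1/i}>1.$$

PROOF. If $k=0$, then $\pi_i=1$. If $\kappa(K)<2$, then $\pi_i$ is bounded by Lemma 3.1. So Lemmas 2.1 and 2.2 give (i). The same three lemmas give the upper bounds in (ii).

For the rest, let $A$ and $W$ be as in (iii). Embed $\mathbb C\times\mathbb R\times\mathbb C^k$ isometrically in $V$, and extend (3.3) by the identity on the orthogonal complement in $V$. This preserves the bounds of Lemma 3.2. Choose a matrix $A^-$ with $AA^-=P$, a unit vector $s\perp V$, and a nonzero $x_*$ with $Ax_*=0$. Put

$$B=A^-KP+x_*s^TW,\qquad b=y_0+s,\qquad x_0=0.$$

Then $AB=KP$, so (a) and (b) hold, and $B\bar r=x_*$. By (2.2), $x_i-\tau_ix_*$ is bounded.

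Example 3.2 with $16\delta\le\vartheta$ now proves (iii). Example 3.1 with $\nu=(C_k/\kappa)^{1/2}$ proves the lower bounds in (ii) for $\kappa\ge16C_k$. For smaller $\kappa$ they follow from $\Gamma_k\ge1$ after decreasing $c_k$. □

If $R=0$ and $k\ge1$, the method is the conjugate residual method for $K$, and it terminates. Part (iii) shows that exponential divergence is possible as soon as the numerical range of $K$ may occupy a sector about the positive axis, however thin.

No preconditioning is needed for these examples. One may take $A=K\oplus0$ and $B=W=I$, which gives a singular system of order $2k+4$.

## 4. Discussion about the mapping matrix and rounding errors

The null space of $A^TW$ is the range of $I-P$. Hence (c) holds exactly when $B=DA^TW$ for some $n\times n$ matrix $D$. For $W=I$ this is the form that Zhang and Oyanagi (1990) suggest for its simplicity. Theorem 2.2 shows that, unless the method always terminates, no other form gives convergent iterates for all data. In particular, the choice $B=I$ violates (c) for every singular square matrix.

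Condition (c) removes the last term of (2.2), but it does not affect the growth of $\theta_i$. In the implementation (1.2), which needs only one product with $AB$ per step, $p_i$ and $q_i$ are updated by separate recurrences. Suppose that one error $\mathsf u\Delta$, with $\mathsf u>0$ and $\Delta\in\mathbb R^n$, is committed in forming $p_l$, and that every other operation is exact. The $q_i$, the updated residuals $r_i$ and all the coefficients are unchanged. The iterates become

$$\hat x_i=x_i+\mathsf u\chi_i\Delta,\qquad\chi_i=\sum_{j<i}\alpha_j\theta_j^{(l)}. \tag{4.1}$$

By Lemmas 2.1 and 3.1, $\chi_i$ is bounded if $k=0$ or $\kappa(K)<2$. In general it is not.

**THEOREM 4.1.** *Let $k\ge1$ and $0<\vartheta<1$, and let $A$ and $W$ be arbitrary with $\operatorname{rank}A\ge2k+3$. There are a matrix $B$ satisfying* (a), (b) *and* (c), *vectors $b$ and $\Delta$, an index $l$ and a constant $c>0$ with the following property. For $x_0=0$ and every $0<\mathsf u\le1$, the iterates* (4.1) *satisfy*

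$$\|b-A\hat x_i-\bar r\|\ge c\,\mathsf u^{\vartheta}\qquad\text{for all }i.$$

*Moreover, the left side tends to infinity exponentially, while the updated residuals converge geometrically to $\bar r$. The same holds with $B=W=I$ for a suitable square matrix $A$ of order $2k+3$ with positive definite symmetric part.*

PROOF. Use Example 3.1 with $\nu$ so small that $G'\ge2^{1/\vartheta}$. Embed $K$ as in the proof of Theorem 3.1. Take $B=A^-KP$, $b=y_0$ and $l=2(k+1)$. Let $A\Delta$ be the unit vector of the coordinate $e$. For $A=K$ and $W=I$, this choice gives $B=I$.

The equations of Lemma 3.3 apply to $\theta_i^{(l)}$ after step $l$, with the constant term $1$ replaced by $0$. In the notation of that lemma,

$$F_2=1,\qquad H_2=-g_2>0,\qquad H_{j+1}\ge G'H_j .$$

All increments of $\chi_i$ are nonnegative. Hence $\chi_i\ge c'(G')^j$, with $c'>0$, whenever $i$ belongs to a round $j\ge3$.

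Let $i$ belong to round $j$, and put

$$E_i=\|b-A\hat x_i-\bar r\|=\|y_i-\mathsf u\chi_iA\Delta\|.$$

The block $z^k$ is not affected by the error, so $E_i\ge|z_j|\ge2^{-j}$. The coordinate $e$ of $y_i$ is $e_j$ or $e_{j+1}$, and has modulus at most $C|z_j|$ by Lemma 3.4. Thus $E_i\ge\mathsf u\chi_i-C|z_j|$, and so $(1+C)E_i\ge\mathsf u\chi_i$. This proves exponential divergence.

For $j\ge3$, the two lower bounds give, with $c''=c'/(1+C)$,

$$E_i\ge(2^{-j})^{1-\vartheta}\big(c''\mathsf u(G')^j\big)^{\vartheta}\ge(c''\mathsf u)^\vartheta .$$

For $j\le2$ we have $E_i\ge1/4$. The updated residuals converge geometrically by Lemma 2.1. □

For these fixed problems, no stopping rule can guarantee more than about a fraction $\vartheta$ of the working digits as $\mathsf u\to0$. In particular, (a) and (b) imply no bound on the attainable residual that is proportional to the unit roundoff, even for Orthomin(1) on $5\times5$ matrices. This is a statement about the standard model in which rounding errors are arbitrary subject to their size. We make no claim about the errors committed by a particular machine.

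Restarting after a fixed number of steps removes the exponential growth. Each $\theta^{(l)}_i$ then vanishes from the next restart on, so $\chi_i$ is bounded and $\tau_i=O(i)$, while the residual bound of Lemma 2.1 still holds. Theorem 4.1 shows that a safeguard such as the restart monitor of Tang *et al.* (2024) is relevant even to linear problems with definite symmetric part.

## 5. Conclusion

Convergence of the iterates of CR-WLS($k$) for all data requires, beyond the conditions of Zhang and Oyanagi, either $B=DA^TW$ or finite termination for all data. Otherwise the iterates fail to converge for almost every right-hand side. With at least one stored direction, they can diverge exponentially. The worst growth factor has order $\kappa^{1/4}$ for $k=1$, and the same mechanism makes the usual implementation unstable in the worst case.

Two questions remain open. For $k\ge2$, the exponents $1/(2k+2)$ and $1/2$ in Theorem 3.1 do not match. Also, our exponential examples use special right-hand sides, and we do not know whether exponential divergence can occur for a set of right-hand sides of positive measure.
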